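# The price of the circumscribed sphere in $\ell_1$-norm quantile regression screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pinball loss is not differentiable, and the safe screening rule of Shang and Kong for $\ell_1$-norm quantile regression gets around this by replacing the dual box with its circumscribed sphere. We ask what the replacement costs, measured by the duality gap that must be reached before features can be discarded. For any design and independent responses with bounded densities, we show that a linear-time test on the box behaves like the Gap Safe test for a smooth loss. For Gaussian designs we find sharp thresholds in terms of the error density $f_0$ at the quantile. The box test works up to the gap $\lambda^2/(2f_0n)$, and no local safe rule works beyond it. The best sphere works only up to $3\lambda^4/(2f_0n^3)$. A rule that reads the norm of a feature and $m\gg\lambda^2/n$ inner products works up to $m\lambda^2/(f_0n^2)$. At the usual tuning parameter, the sphere therefore loses a factor of order $n/\log p$.

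**Index Terms.** $\ell_1$-norm quantile regression, safe screening, duality gap, circumscribed sphere, sharp threshold.

## 1 Introduction

High-dimensional data with heavy-tailed errors are often fitted by the $\ell_1$-norm quantile regression [2], [3],
$$\min_\beta\ P(\beta)=\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta)+\lambda\|\beta\|_1,\tag{1}$$
where $\rho_\tau(a)=\max\{\tau a,(\tau-1)a\}$. Solvers such as those of Yi and Huang [4] and Gu et al. [5] become expensive when the number $p$ of features is very large. It is then useful to remove inactive features before the solver has converged.

Safe screening rules do this without changing the solution. El Ghaoui et al. [6] introduced them for the squared, logistic and hinge losses. Xiang et al. [7] surveyed the tests built from a sphere and a few half spaces. Ndiaye et al. [8] developed the Gap Safe sphere, whose radius is $\sqrt{2\nu G}$ when the duality gap is $G$ and the loss has a $\nu$-Lipschitz gradient. Dantas et al. [9] weakened this assumption to local strong concavity of the dual, and Tran et al. [10] found a smaller ball that unifies the earlier ones. Ndiaye et al. [11] bounded the number of iterations needed to identify the active set. These gap-based results do not cover (1), whose dual is a linear program. For (1), the strong rule in [4] is heuristic. Shang and Kong [1] obtained a closed-form safe rule by enclosing the dual box in its circumscribed sphere.

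In this paper, we ask how much the sphere loses, and whether a better sphere or more half spaces could recover the loss. We first prove that, on any fixed design, a bound on the response densities can take the place of $\nu$, provided that the box is kept (Theorem 3.2). For Gaussian designs, we then determine the largest gap at which almost all inactive features can be discarded (Theorems 4.1 and 4.2).

| Class of rules | Threshold for the gap |
|---|---|
| All local rules (attained by the box test) | $\lambda^2/(2f_0n)$ |
| Norm and $m$ inner products, $\lambda^2/n\ll m\ll n/\log^2p$ | $m\lambda^2/(f_0n^2)$ |
| Norm and $m$ inner products, $2\le m\ll\lambda^2/n$ (attained by a sphere) | $3\lambda^4/(2f_0n^3)$ |

For the Lasso with columns of norm $\sqrt n$, the Gap Safe test needs $G<\lambda^2/(2n)$. The first line is the same formula with $f_0$ as the smoothness constant. So non-differentiability does not lower the order of the threshold, while the sphere does. To our knowledge, no sharp gap threshold or matching impossibility result has been published for (1).

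Several of our tools are known. The box test is a dynamic version of the argument used for the hinge loss in [6], and it rests on the reduced-cost bound of linear programming. Quadratic approximation of the pinball loss by convexity goes back to Pollard [12], and the use of a problem restricted to the true support follows Wainwright [13]. The trace bound and the random subspaces in Section 4.3 are classical devices for Kolmogorov widths [14].

Section 2 fixes the notation and the classes of rules. Section 3 gives the tests and the results that hold for every design. Section 4 proves the thresholds, and Section 5 concludes.

## 2 Preliminaries

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^T$ and columns $X_j$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_V$ for the orthogonal projection onto $V$. Put
$$B=[\tau-1,\tau]^n,\qquad L(r)=\sum_i\rho_\tau(r_i)=\max_{u\in B}\langle u,r\rangle,\qquad\psi(a)=\tau-\mathbf 1\{a\le0\}.$$
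Scalar functions act on vectors entrywise. The dual of (1) is
$$\max\ \langle y,\theta\rangle\quad\text{s.t.}\quad\theta\in B,\quad\|X^T\theta\|_\infty\le\lambda,\tag{2}$$
and both problems have the optimal value $P^*$.

A *pair* $(\beta,\theta)$ consists of any $\beta\in\mathbb R^p$ and a feasible point $\theta$ of (2) with $\langle y,\theta\rangle\ge0$. Its residual, gap and dual error are
$$r=y-X\beta,\qquad G=P(\beta)-\langle y,\theta\rangle,\qquad G_D=P^*-\langle y,\theta\rangle.$$
For $u\in B$ define
$$D_r(u)=L(r)-\langle u,r\rangle=\sum_i|r_i|\,|u_i-\psi(r_i)|.$$
Substituting $r=y-X\beta$ gives the following identity.

**Lemma 2.1.** *For every solution $\theta^*$ of (2) and every pair,*
$$D_r(\theta^*)+\sum_j\big(\lambda|\beta_j|-\beta_jX_j^T\theta^*\big)=P(\beta)-P^*\le G.$$
*All terms on the left are nonnegative. In particular, $|X_j^T\theta^*|<\lambda$ forces $\beta_j=0$ in every solution of (1).*

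**Definition 2.1.** A rule takes the data and a pair and discards some features. It is *safe* if, for all data, each discarded feature has coefficient zero in every solution. It is *local* if its decisions do not change when we append a column $z$ with $|z^T\theta|\le\lambda$ and coefficient zero.

**Definition 2.2.** A local rule is an *$m$-probe rule* if, for each input, there is a subspace $V\ni\theta$ of dimension at most $m$ with the following property. The decision on a feature with $\beta_j=0$ does not change when $X_j$ is replaced by a vector with the same norm and the same projection onto $V$.

Every test that is a function of $y,\lambda,\theta,r,G,\beta_j$ and $X_j$ is local. A test on a sphere cut by $k$ half spaces, all computed from $y,\lambda,\theta,r$ and $G$, uses $k+2$ probes. When no response is zero, the rule of [1] is a 3-probe rule at the pair $(0,(\lambda/\lambda_{\max})\psi(y))$, where $\lambda_{\max}=\|X^T\psi(y)\|_\infty$.

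Besides standard Gaussian bounds, we use three inequalities.

- **(T1)** [15, Section 2.8] If the $Y_i$ are independent and $\sum_i\mathbb E|Y_i|^k\le k!\,vc^{k-2}/2$ for all $k\ge2$, then $\mathbb P(|\sum_i(Y_i-\mathbb EY_i)|>t)\le2e^{-t^2/(2v+2ct)}$.
- **(T2)** [15, Theorem 3.17] A convex 1-Lipschitz function of independent variables, each confined to an interval of length one, has variance at most one.
- **(T3)** [16, Lemma 5.3.2] If $W$ is a uniformly random $k$-dimensional subspace of $\mathbb R^M$ and $0<\eta<1$, then a fixed $x$ satisfies $\|\Pi_Wx\|^2\le(1+\eta)(k/M)\|x\|^2$ with probability at least $1-2e^{-c\eta^2k}$.

## 3 Screening rules on the box and on spheres

We begin with a test that keeps the box. Write $a_-=\max\{-a,0\}$.

**Theorem 3.1 (Box test).** *Suppose that for each $\sigma\in\{-1,1\}$ there is a $t>0$ with*
$$L(r+\sigma tX_j)-L(r)+G-2\lambda(\sigma\beta_j)_-<\lambda t.\tag{3}$$
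*Then feature $j$ is inactive in every solution of (1).*

*Proof.* If $\sigma X_j^T\theta^*=\lambda$, Lemma 2.1 gives $D_r(\theta^*)\le G-2\lambda(\sigma\beta_j)_-$. Also
$$L(r+\sigma tX_j)\ge\langle\theta^*,r+\sigma tX_j\rangle=L(r)-D_r(\theta^*)+\lambda t.$$
These contradict (3). Hence $|X_j^T\theta^*|<\lambda$. ∎

**Remark 3.1.** The best $t$ is a weighted quantile of at most $n$ breakpoints, so the test costs $O(n)$ operations per feature. At the pair used in [1], it is the exact test over the region called $\Theta_1$ there, before that region is relaxed to a sphere.

The next lemma shows that the loss is smooth along every feature, at all sparse points at once. No regression model is assumed.

**Lemma 3.1.** *Fix $X$, and let the $y_i$ be independent with densities bounded by $\bar f$. Let $\epsilon,\delta\in(0,1)$ and $z_s=(s+1)\log(16np)+\log(1/\delta)$. With probability at least $1-\delta$, for all $\beta$, $j$ and $t\in\mathbb R$,*
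$$L(r+tX_j)\le L(r)+tX_j^T\psi(r)+\frac{(1+\epsilon)\bar f}{2}t^2\|X_j\|^2+\frac{3z_s}{\epsilon}|t|\,\|X_j\|_\infty,$$
*where $s=\|\beta\|_0$.*

*Proof.* Fix $w=\pm X_j\ne0$ and a support $T$ of size $s$. For $\beta\in\mathbb R^T$ and $t\ge0$, let $I(\beta,t)$ be the set of indices with $w_i\neq0$ and
$$0\le-\operatorname{sign}(w_i)\,r_i\le t|w_i|.\tag{4}$$
Put $H(\beta,t)=\sum_{i\in I(\beta,t)}|w_i|$. Then $w^T(\psi(r+tw)-\psi(r))\le H(\beta,t)$. We claim that
$$H(\beta,t)\le(1+\epsilon)\bar ft\|w\|^2+3\epsilon^{-1}z_s\|w\|_\infty\quad\text{for all }\beta,t.\tag{5}$$
Integrating (5) in $t$ proves the lemma.

Given $(\beta,t)$, minimize $t'$ over the points $(\beta',t')$ that satisfy $t'\ge0$ and (4) for all $i\in I(\beta,t)$. The optimal set contains a minimal face of this polyhedron. That face is the solution set of at most $s+1$ of the constraints, taken as equations. At its point of least norm, $H$ is no smaller and $t$ is no larger. So it suffices to check (5) at these points. There are at most $(4n)^{s+1}$ choices of equations, and each point is a function of at most $s+1$ responses.

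Fix a choice and condition on those responses. The other indices belong to $I$ independently, with probabilities at most $\bar ft|w_i|$. Let $Y$ be their contribution to $H/\|w\|_\infty$, and let $\mu=\bar ft\|w\|^2/\|w\|_\infty$. For $a=\log(1+\epsilon)$ we have $\mathbb Ee^{aY}\le e^{\epsilon\mu}$. Thus, except with probability $e^{-z_s}$,
$$Y\le(\epsilon\mu+z_s)/a\le(1+\epsilon)\mu+2z_s/\epsilon.$$
The conditioned indices add at most $s+1\le z_s$. Summing over $w$, $T$, the equations and $s$, the failure probability is at most $\sum_{s\ge0}2(4np)^{s+1}e^{-z_s}<\delta$. ∎

**Theorem 3.2.** *On the event of Lemma 3.1, at every pair the box test discards each feature with*
$$|X_j^T\psi(r)|+\sqrt{2(1+\epsilon)\bar fG}\,\|X_j\|+3\epsilon^{-1}z_s\|X_j\|_\infty<\lambda.$$

*Proof.* Insert Lemma 3.1 into (3) with $t^2=2G/((1+\epsilon)\bar f\|X_j\|^2)$. If $G=0$, let $t\downarrow0$. The case $X_j=0$ is immediate. ∎

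The first two terms form the Gap Safe test, centered at $\psi(r)$, for a loss with smoothness constant $(1+\epsilon)\bar f$. The third is $O(s\log(np))$ for bounded features and fixed $\epsilon,\delta$.

We next place the circumscribed sphere in a family of safe spheres.

**Lemma 3.2.** *For $h>0$, put $q_i=\frac12(1-|r_i|/h)_+$, and let $c_i$ be the point of $[\tau-1,\tau]$ nearest to $\tau-\frac12+r_i/(2h)$. Every solution of (2) satisfies*
$$\|\theta^*-c\|^2\le R_h^2:=G/h+\sum_iq_i^2.$$
*Hence it is safe to discard feature $j$ when $|X_j^Tc|+R_h\|X_j\|<\lambda$.*

*Proof.* Let $v_i=|\theta_i^*-\psi(r_i)|\in[0,1]$. Then
$$(\theta_i^*-c_i)^2=(v_i-q_i)^2\le(1-2q_i)v_i+q_i^2\le|r_i|v_i/h+q_i^2.$$
Sum over $i$ and use Lemma 2.1. ∎

As $h\to\infty$ we recover the sphere of [1], with center $(\tau-\frac12)\mathbf 1$ and radius $\sqrt n/2$. Theorem 4.2 shows that a suitable finite $h$ attains the best threshold of any sphere.

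Our impossibility results rest on the following observation.

**Lemma 3.3.** *Suppose that $u\in B$ satisfies $\langle y,u\rangle>\langle y,\theta\rangle$, $|X_j^Tu|>\lambda$, and $|X_k^Tu|\le\lambda$ for all $k\ne j$. Then no local safe rule discards feature $j$.*

*Proof.* Let $\sigma=\operatorname{sign}(X_j^Tu)$ and $w=y-\sigma tX_j$, with $t>0$ so small that $\langle w,u\rangle>|\langle w,\theta\rangle|$. Append the column $z=\lambda w/\langle w,u\rangle$. It satisfies $|z^T\theta|\le\lambda$ and $z^Tu=\lambda$.

By weak duality, every coefficient vector that omits feature $j$ has objective at least $\langle y,u\rangle$. The coefficients $\sigma t$ on $X_j$ and $\langle w,u\rangle/\lambda$ on $z$ fit $y$ exactly, and their objective is $\lambda t+\langle w,u\rangle<\langle y,u\rangle$. So feature $j$ is active in every solution of the enlarged problem. ∎

## 4 Sharp thresholds

We fix $\tau$, let $n\to\infty$, and make two assumptions.

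**(A1)** $X$ has independent standard normal entries, and $y=X\beta^0+\xi$, where $\beta^0$ is supported in a set $S$ of size $s\ge1$. The errors $\xi_i$ are i.i.d. and independent of $X$. Their law is fixed, with $\mathbb P(\xi_i\le0)=\tau$ and a bounded density $f$ that is continuous at zero. We require $f_0=f(0)>0$.

**(A2)** $p\ge n$, and $\lambda\ge(1+\delta_0)\lambda_0$ for a fixed $\delta_0>0$, where $\lambda_0=\sqrt{2\tau(1-\tau)n\log p}$. Moreover, $(s+\log p)\lambda^2=o(n^2)$ and $s\log n=o(\lambda)$.

The errors need no moments. The usual choice $\lambda\asymp\sqrt{n\log p}$ is allowed. We write "w.h.p." for "with probability tending to one".

**Definition 4.1.** A sequence $\bar G$ is the *threshold* of a class of rules if, for every fixed $\epsilon\in(0,1)$, the following hold w.h.p., uniformly over pairs.

(a) Some safe rule in the class discards all but $o(p)$ features whenever $G\le(1-\epsilon)\bar G$. A randomized rule must do so with probability $1-o(1)$ at each pair.

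(b) Every safe rule in the class discards only $o(p)$ features outside the support of $\beta$ whenever $G_D\ge(1+\epsilon)\bar G$.

A primal solution together with a scaled dual solution has $G=G_D$, and this value can be any number in $[0,P^*]$. So (b) shows that the gap in (a) cannot be enlarged.

### 4.1 The loss near the solution

Let $N$ be the complement of $S$. Standard Gaussian bounds give, w.h.p.,
$$\|X_S\|_{op}\le2\sqrt n,\qquad\|X\|_{op}\le3\sqrt p,\qquad\max_{i,j}|X_{ij}|\le3\sqrt{\log p}.$$
They also give $\max_i\|x_{i,S}\|^2=O(s\log n)$, and $\|X_j\|^2=(1+o(1))n$ uniformly in $j$.

We have $\sum_j(X_j^Tc)^2\le9pn$ for $c\in B$, and $\sum_j\|\Pi_VX_j\|^2\le9p\dim V$. Since $\lambda^2/n\to\infty$, it follows, uniformly over $c\in B$ and $\dim V\le m=o(n)$, that
$$|X_j^Tc|=o(\lambda)\quad\text{and}\quad\|\Pi_VX_j\|^2=o(n)\quad\text{for all but }o(p)\text{ features}.\tag{6}$$

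Let $\hat\beta\in\mathbb R^S$ and $\hat\theta$ solve (1) and (2) with only the columns in $S$. We choose them as functions of $(X_S,y)$ and put $\hat r=y-X\hat\beta$.

**Lemma 4.1.** *(i) For each $\eta>0$ there is a $c_\eta>0$ such that, w.h.p., $P(b)\ge P(\beta^0)+c_\eta n$ for all $b\in\mathbb R^S$ with $\|b-\beta^0\|\ge\eta$.*

*(ii) $\|\hat\theta\|^2=(\tau(1-\tau)+o_P(1))n$ and $\max_{j\in N}|X_j^T\hat\theta|=(1+o_P(1))\lambda_0$.*

*Proof.* For $d\in\mathbb R^S$ with $\|d\|=\eta$, the mean of $L(\xi-Xd)-L(\xi)$ is $n$ times a positive constant, because $f_0>0$. By symmetrization and contraction, its largest deviation from the mean is $O_P(\sqrt{ns})$. The penalty changes by at most $\lambda\eta\sqrt s=o(n)$. Convexity now gives (i), and so $\|\hat\beta-\beta^0\|=o_P(1)$.

If $\hat\theta_i\ne\psi(\xi_i)$, then $|\xi_i|\le|x_i^T(\hat\beta-\beta^0)|$. For every $\eta>0$, the number of such indices is at most
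$$\#\{i:|\xi_i|\le\eta\}+\eta^{-2}\|X(\hat\beta-\beta^0)\|^2=O(\eta n)+o_P(n).$$
This gives the norm of $\hat\theta$. The maximum follows because $X_N$ is independent of $\hat\theta$. ∎

Thus, w.h.p., $\hat\beta$ and $\hat\theta$ solve the full problems. Define the nonnegative convex function
$$Q(d)=D_{\hat r-Xd}(\hat\theta)=L(\hat r-Xd)-L(\hat r)+\hat\theta^TXd.$$
By Lemma 2.1, there is a $c_0>0$ such that, w.h.p.,
$$P(\hat\beta+d)-P^*\ge Q(d)+c_0\lambda\|d_N\|_1\quad\text{for all }d.\tag{7}$$

For a deterministic $\eta_n\to0$, let $\mathcal B$ be an $n^{-3}$-net of the ball of radius $\eta_n$ around $\beta^0$ in $\mathbb R^S$. We may take $\log|\mathcal B|=O(s\log n)$. Whenever we approximate vectors within $o_P(1)$ of $\beta^0$, we let $\eta_n$ decrease slowly enough to cover them w.h.p. Write $r^b=y-Xb$.

**Lemma 4.2.** *Let $h\to0$. Let $\mathcal V\subset\mathbb R^p$ be a deterministic finite set of vectors of bounded norm, with $s\log n+\log|\mathcal V|=o(nh)$. Let $F$ be measurable, with $|F(a,z)|\le C(1+|z|)\mathbf 1\{|a|\le C(1+|z|)\}$. Then, uniformly over $b\in\mathcal B$ and $v\in\mathcal V$,*
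$$\frac1{nh}\sum_iF(r_i^b/h,\,x_i^Tv)=f_0\int\mathbb EF(a,\|v\|Z)\,da+o_P(1),\qquad Z\sim\mathcal N(0,1).$$

*Proof.* Given $x_i$, the variable $r_i^b/h$ has density $hf(ha+\mu_i)$, where $\mu_i=x_i^T(b-\beta^0)$ has variance at most $\eta_n^2$. Since $f$ is bounded and continuous at zero, the Cauchy–Schwarz inequality shows that the mean of the left side equals the stated integral up to a uniform $o(1)$.

The $k$-th absolute moment of each summand is at most $h\,k!\,C_1^k$ for a constant $C_1$. By (T1), a deviation of size $\eta\le1$ has probability at most $2e^{-c\eta^2nh}$. A union bound completes the proof. ∎

Put $\|d\|_*=\|d_S\|+\|d_N\|_1$.

**Lemma 4.3.** *Let $h\to0$ with $s\log n=o(nh)$, and fix $R\ge1$.*

*(i) Uniformly over $d\in\mathbb R^S$ with $\|d\|\le Rh$,*
$$Q(d)=\tfrac12f_0n\|d\|^2+o_P(nh^2).$$
*If also $\log p=o(nh)$, this holds uniformly over $d\in\mathbb R^p$ with $\|d\|_*\le Rh$.*

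*(ii) Let $U$ be a symmetric random variable on $[-1,1]$ with a bounded density, and let $\chi(a)=\mathbb E\psi(a+U)$. Then $\|X_S^T(\chi(\hat r/h)-\hat\theta)\|=o_P(nh)$.*

*Proof.* Let $b\in\mathcal B$ be nearest to $\hat\beta$, so that $\|r^b-\hat r\|\le2n^{-5/2}$. Define the convex function
$$\phi(v)=\frac{L(r^b-hXv)-L(r^b)+h\psi(r^b)^TXv}{nh^2}.$$
The function $F(a,z)=\rho_\tau(a-z)-\rho_\tau(a)+\psi(a)z$ has $\int F(a,z)\,da=z^2/2$. So Lemma 4.2 gives $\phi(v)=f_0\|v\|^2/2+o_P(1)$ on every set $\mathcal V$ that it allows.

We extend this to $\|v\|_*\le R$. Fix $\eta\in(0,\frac12)$ and $M=\lceil\eta^{-2}\rceil$. For each $J\subset N$ of size $M$, choose two sets in $\mathbb R^{S\cup J}$:

- an $\eta$-net of the ball of radius $R$;
- a symmetric set of at most $2\cdot5^{s+M}$ vectors of norm $2R+2$ whose convex hull contains the ball of radius $R+1$.

Let $\mathcal V_1$ and $\mathcal V_2$ be the respective unions over $J$. Both have log-cardinality $O(s+\log p)$.

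Given $v$, let $J$ index the $M$ largest entries of $v_N$ in absolute value, and round $v_{S\cup J}$ to $v_1\in\mathcal V_1$. The remaining entries are at most $R/M$ and have $\ell_1$ norm at most $R$. They therefore form a convex combination of $M$-sparse vectors of norm at most $R\eta$. Hence $v=v_1+\eta v_2$ with $v_2\in\operatorname{conv}\mathcal V_2$. Convexity gives
$$(1+\eta)\phi\Big(\frac{v_1}{1+\eta}\Big)-\eta\phi(-v_2)\le\phi(v)\le(1-\eta)\phi\Big(\frac{v_1}{1-\eta}\Big)+\eta\phi(v_2).$$
It follows that $|\phi(v)-f_0\|v\|^2/2|\le C_R\eta+o_P(1)$ uniformly, and $\eta$ is arbitrary. For $v\in\mathbb R^S$ we take $J$ empty, and no condition on $p$ is needed.

Now put $w=X^T(\hat\theta-\psi(r^b))$. Then $Q(hv)=nh^2\phi(v)+hw^Tv+o(nh^2)$. Apply $Q\ge0$ at $\pm\eta v$ and let $\eta\downarrow0$. This gives $w^Tv=o_P(nh)$ uniformly over the unit ball in question, which proves (i). It also gives $\|w_S\|=o_P(nh)$.

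For (ii), note that $\chi-\psi$ is odd away from zero and is supported in $[-1,1]$. Apply Lemma 4.2 to $F(a,z)=z(\chi(a)-\psi(a))$ and a $\frac12$-net of the unit sphere of $\mathbb R^S$. We get $\|X_S^T(\chi(r^b/h)-\psi(r^b))\|=o_P(nh)$. The claim follows from the bound on $w_S$ and the Lipschitz continuity of $\chi$. ∎

**Lemma 4.4.** *Let $h\to0$, $s\log n=o(nh)$ and $G_1\sqrt{\log p}=o(\lambda h)$. Let $\varphi$ be Riemann integrable with compact support. Uniformly over $\beta$ with $P(\beta)\le P^*+G_1$,*
$$\sum_i\varphi(r_i/h)=\Big(f_0\int\varphi+o_P(1)\Big)nh.$$

*Proof.* By (7), $\|\beta_N\|_1\le G_1/(c_0\lambda)$, so $\|X_N\beta_N\|_\infty=o(h)$. Hence $P(\beta_S)\le P^*+o(n)$, and Lemma 4.1 places $\beta_S$ within $o_P(1)$ of $\beta^0$. Thus $\|r-r^b\|_\infty=o(h)$ for some $b\in\mathcal B$. Lemma 4.2 now gives the claim for Lipschitz $\varphi$. The general case follows by approximation from above and below. ∎

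### 4.2 The box

The box test turns out to be optimal feature by feature.

**Theorem 4.1.** *Assume (A1) and (A2), and fix $\epsilon\in(0,1)$. W.h.p., the following hold for all pairs and all $j\in N$.*

*(i) If $|X_j^T\hat\theta|+\sqrt{2f_0nG}\le(1-\epsilon)\lambda$, the box test discards feature $j$.*

*(ii) If $|X_j^T\hat\theta|+\sqrt{2f_0nG_D}\ge(1+\epsilon)\lambda$, no local safe rule discards feature $j$.*

*Consequently, the threshold of the class of local rules is $\lambda^2/(2f_0n)$.*

*Proof.* We use Lemma 4.3 with $h=\lambda/n$. This is allowed because $\log p=O(\lambda^2/n)=o(\lambda)$. All error terms below are uniform in the pair and in $j$.

(i) Increasing $G$ makes (3) harder to satisfy. So we may assume that $\gamma=\sqrt{2f_0nG}$ satisfies $|X_j^T\hat\theta|+\gamma=(1-\epsilon/2)\lambda$. Then $\epsilon\lambda/2\le\gamma\le\lambda$.

For a large constant $R$, (7) and Lemma 4.3 show that $P(\hat\beta+d)-P^*>\lambda^2/(2f_0n)$ whenever $\|d\|_*=Rh$. By convexity, $d=\beta-\hat\beta$ therefore has $\|d\|_*<Rh$.

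Take $t=\gamma/(f_0n)$. Since $d_j=\beta_j$,
$$\begin{aligned}L(r+\sigma tX_j)-L(r)&=\sigma tX_j^T\hat\theta+Q(d-\sigma te_j)-Q(d)\\&=\sigma tX_j^T\hat\theta+\tfrac12t\gamma-\gamma\sigma\beta_j+o(\lambda t).\end{aligned}$$
We have $G=t\gamma/2$ and $-\gamma\sigma\beta_j\le2\lambda(\sigma\beta_j)_-$. So the left side of (3) is at most $(1-\epsilon/2+o(1))\lambda t$.

(ii) Choose $\sigma$ so that $a=\sigma X_j^T\hat\theta\ge0$, and define $t$ by $f_0nt=(1+\epsilon/2)\lambda-a$. Consider (1) with the columns in $S$ and the response $y+\sigma tX_j$. At $\hat\beta+d$, $d\in\mathbb R^S$, its objective equals
$$P^*+ta+Q(d-\sigma te_j)+\Delta(d),$$
where $\Delta\ge0$ and $\Delta(0)=0$. By Lemma 4.3 and convexity, a minimizer has $\|d\|=o(h)$, and the minimum is $P^*+ta+f_0nt^2/2+o(nh^2)$.

Let $u$ be a dual solution of this problem. Then $u\in B$, $\|X_S^Tu\|_\infty\le\lambda$, and $X^T(\hat\theta-u)$ is a subgradient of $Q$ at $d-\sigma te_j$. Apply the subgradient inequality to the increments $\pm\eta he_k$, $k\in N$, use Lemma 4.3, and let $\eta\downarrow0$. This gives
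$$\sigma X_j^Tu=a+f_0nt+o(\lambda)>\lambda,\qquad X_k^Tu=X_k^T\hat\theta+o(\lambda)\quad(k\in N\setminus\{j\}).$$
Thus $u$ satisfies every constraint of (2) except the $j$-th. By strong duality,
$$\langle y,u\rangle=P^*+ta+\tfrac12f_0nt^2-\sigma tX_j^Tu+o(nh^2)=P^*-\tfrac12f_0nt^2+o(nh^2).$$
Since $f_0nt\le\sqrt{2f_0nG_D}-\epsilon\lambda/2$, this exceeds $\langle y,\theta\rangle$. Lemma 3.3 now proves (ii).

The threshold follows from (i), (ii), (6) and $s=o(p)$. ∎

**Remark 4.1.** By Lemma 4.1(ii), the theorem also gives the sharp gap for discarding *every* feature outside $S$. It is $(\lambda-\lambda_0)^2/(2f_0n)$.

### 4.3 Spheres and inner products

To bound all $m$-probe rules, we show that the nearly optimal points of (2) cannot all lie close to a subspace of low dimension.

**Lemma 4.5.** *Let $U$ be as in Lemma 4.3, and put*
$$q(a)=\mathbb P(U>|a|),\qquad c_1=\int q,\qquad c_2=\int q^2,\qquad c_3=\int|a|q(a)\,da.$$
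*Let $h\to0$ and $\kappa\in(0,1]$ satisfy $s\log n=o(\kappa nh)$, and fix $\eta>0$. W.h.p., for every subspace $V$ there is a feasible point $u$ of (2) with*
$$P^*-\langle y,u\rangle\le(c_3+\eta)\kappa f_0nh^2,$$
$$\|u-\Pi_Vu\|^2\ge\kappa\big[(c_1-\kappa c_2-\eta)f_0nh-\tfrac12\dim V\big].$$

*Proof.* We perturb $\hat\theta$ at random and then repair the constraints in $S$.

*Step 1: the perturbation.* Independently for each $i$, let $u_i^0=\psi(\hat r_i+hU_i)$ with probability $\kappa$, and let $u^0_i=\hat\theta_i$ otherwise. Here the $U_i$ are independent copies of $U$. Expectations in this proof are conditional on the data.

If $\hat r_i\ne0$, the coordinate moves to the opposite end of its interval with probability $\kappa q(\hat r_i/h)$. Almost surely at most $s$ residuals are zero. Lemma 4.4, with $G_1=0$, and the Chebyshev and Markov inequalities give
$$D_{\hat r}(u^0)=(c_3+o_P(1))\kappa f_0nh^2,\qquad\|u^0-\hat\theta\|^2=O_P(\kappa nh).$$
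The mean of $w=X_S^T(u^0-\hat\theta)$ is $\kappa X_S^T(\chi(\hat r/h)-\hat\theta)$, whose norm is $o_P(\kappa nh)$ by Lemma 4.3(ii). Its total variance is at most
$$\kappa\sum_{|\hat r_i|\le h}\|x_{i,S}\|^2=O_P(\kappa nh\,s\log n).$$
Hence $\|w\|=o_P(\kappa nh)$.

*Step 2: the repair.* Put $h'=\kappa h$. Choose $\alpha\to0$ so slowly that $g=(1-\alpha)w/\alpha$ has norm $o_P(nh')$. By Lemma 4.3(i), $Q(d)-g^Td$ is positive on the sphere $\|d\|=h'$ in $\mathbb R^S$. It vanishes at zero, so it has a minimizer $d$ inside that sphere.

The optimality condition gives a point $u^1\in\partial L(\hat r-Xd)\subset B$ with $X_S^T(\hat\theta-u^1)=g$. Since $\langle\hat\theta-u^1,\hat r-Xd\rangle\le0$,
$$D_{\hat r}(u^1)=\langle\hat\theta-u^1,\hat r\rangle\le g^Td=o_P(nh'^2).$$
Therefore
$$\|u^1-\hat\theta\|^2\le\#\{i:|\hat r_i|\le h'\}+D_{\hat r}(u^1)/h'=O_P(nh').$$

Set $u=(1-\alpha)u^0+\alpha u^1\in B$. Then $X_S^Tu=X_S^T\hat\theta$, and so
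$$P^*-\langle y,u\rangle=D_{\hat r}(u)=(c_3+o_P(1))\kappa f_0nh^2,\qquad\|u-u^0\|^2=o_P(\kappa nh).\tag{8}$$
The vector $u$ is independent of $X_N$, and $\|u-\hat\theta\|^2=o_P(n)$. Thus $\|X_N^Tu\|_\infty=(1+o_P(1))\lambda_0$, and $u$ is feasible w.h.p.

This construction does not involve $V$. Hence, w.h.p. over the data, feasibility and (8) hold with conditional probability at least $3/4$.

*Step 3: the distance.* The coordinates of $u^0$ are independent, and those with $\hat r_i\ne0$ have variance at most $\kappa/2$. For every $V$,
$$\begin{aligned}\mathbb E\|u^0-\Pi_Vu^0\|^2&\ge\sum_{\hat r_i\ne0}\operatorname{Var}(u_i^0)\big(1-(\Pi_V)_{ii}\big)\\&\ge\kappa\big[(c_1-\kappa c_2-o_P(1))f_0nh-\tfrac12\dim V\big],\end{aligned}$$
where the $o_P(1)$ term does not depend on $V$. By (T2), with conditional probability at least $3/4$, the distance $\|u^0-\Pi_Vu^0\|$ is at least its root mean square minus 3. This event meets the event of Step 2. Since $\kappa nh\to\infty$, (8) completes the proof. ∎

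**Theorem 4.2.** *Assume (A1), (A2) and $s\log n=o(\lambda^2/n)$.*

*(i) If $2\le m=o(\lambda^2/n)$, the threshold of the $m$-probe rules is*
$$\bar G=\frac{3\lambda^4}{2f_0n^3}.$$
*It is attained by the spheres of Lemma 3.2.*

*(ii) If $\lambda^2/n=o(m)$ and $m\log^2p=o(n)$, the threshold is*
$$\bar G=\frac{m\lambda^2}{f_0n^2}.$$
*Property (b) of Definition 4.1 remains true when the second condition is weakened to $m=o(n)$.*

*Proof.* *Impossibility.* Let $V$ be the subspace of an $m$-probe safe rule. Suppose that some feasible $u$ has
$$\langle y,u\rangle>\langle y,\theta\rangle,\qquad\|u-\Pi_Vu\|^2\ge(1+\epsilon/4)\lambda^2/n.\tag{9}$$
For a feature with $\beta_j=0$, replace $X_j$ by
$$X_j'=\Pi_VX_j\pm\|X_j-\Pi_VX_j\|\,\frac{u-\Pi_Vu}{\|u-\Pi_Vu\|}.$$
The pair stays feasible, and the decision on feature $j$ is unchanged. By (6), for all but $o(p)$ features one of the two signs gives $|X_j'^Tu|>\lambda$. By Lemma 3.3, the rule cannot discard these features. It remains to obtain (9) from Lemma 4.5.

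For (i), take $U$ uniform, so that $(c_1,c_2,c_3)=(\frac12,\frac16,\frac16)$. Take $\kappa=1$ and $f_0nh=3(1+\epsilon/3)\lambda^2/n$. Up to arbitrarily small relative errors, the two bounds in Lemma 4.5 are $(1+\epsilon/3)^2\bar G$ and $(1+\epsilon/3)\lambda^2/n$. This gives (9).

For (ii), take $|U|$ uniform on a short interval ending at 1, so that $c_1$ and $c_3$ are as close as we wish to $1$ and $\frac12$. Take $f_0nh=m$ and $\kappa m=(2+\epsilon)\lambda^2/n$. Then $\kappa\to0$. Up to arbitrarily small relative errors, the two bounds are $(1+\epsilon/2)\bar G$ and $(1+\epsilon/2)\lambda^2/n$. This again gives (9).

*Attainment in (i).* Use Lemma 3.2 with $h=3\lambda^2/(f_0n^2)$. Lemma 4.4 applies with $G_1=\bar G$, because $\lambda\sqrt{\log p}=o(n)$. It gives
$$R_h^2\le\frac{(1-\epsilon)\bar G}{h}+(1+o(1))\frac{f_0nh}{6}=\Big(1-\frac\epsilon2+o(1)\Big)\frac{\lambda^2}{n}.$$
By (6), the sphere test discards all but $o(p)$ features.

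*Attainment in (ii).* Fix a large integer $A$, and define $h$ by $(1+2/A)f_0nh=m$. For $1\le l\le A$, put
$$I_l=\{i:(l-1)h/A\le|r_i|<lh/A\}.$$
By Lemma 4.4, $|I_l|=(2+o(1))f_0nh/A$. In $\mathbb R^{I_l}$, draw a uniformly random subspace of codimension $\lfloor(l-1)|I_l|/A\rfloor$. Let $\Pi$ project onto the direct sum of these subspaces.

The range of $\Pi$, together with $\theta$ and $\psi(r)$, spans a space of dimension at most $(1+1/A+o(1))f_0nh\le m$. On inputs where the dimension exceeds $m$, the rule discards nothing.

By Lemma 2.1, $\theta^*-\psi(r)$ lies in
$$K=\Big\{v:\|v\|_\infty\le1,\ \sum_i|r_i||v_i|\le G\Big\}.$$
Hence it is safe to discard feature $j$ when
$$|X_j^T\psi(r)|+\|\Pi X_j\|_\infty\max_{v\in K}\|v\|_1+\|X_j\|\max_{v\in K}\|v-\Pi v\|<\lambda.\tag{10}$$
This is an $m$-probe rule. By (6), its first term is $o(\lambda)$ for all but $o(p)$ features.

For the second term, Lemma 4.4 at the scale $h'=\sqrt{\bar G/n}$ gives
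$$\max_{v\in K}\|v\|_1\le\#\{i:|r_i|\le h'\}+\bar G/h'=O(\lambda\sqrt{m/n}).$$
For a fixed $x\in\mathbb R^{I_l}$, write $\Pi x=cx+w$ with $c\in[0,1]$ and $w\perp x$. We have $\|w\|\le\sqrt{|I_l|}\,\|x\|_\infty$, and the direction of a nonzero $w$ is uniform in $x^\perp$. Concentration on the sphere and a union bound give $\max_j\|\Pi X_j\|_\infty=O(\log p)$ with probability $1-o(1)$. So the second term is $o(\lambda)$.

For the third term, let $l\ge2$ and $k=\lceil A\bar G/h\rceil=o(m)$. Every $v\in K$ has $\|v_{I_l}\|_1\le k$. There are $e^{o(m)}$ vectors in $\{0,\pm1\}^{I_l}$ with at most $k$ nonzero entries. By (T3), with probability $1-o(1)$ all of them satisfy
$$\|v-\Pi v\|^2\le\Big(1+\frac1A\Big)\frac{l-1}{A}\,\|v\|_1.$$
By convexity on each orthant, this extends to all $v\in\mathbb R^{I_l}$ with $\|v\|_\infty\le1$ and $\|v\|_1\le k$.

On $I_l$ we have $(l-1)/A\le|r_i|/h$. On $I_1$ the map $\Pi$ is the identity. Outside the blocks, $v_i^2\le|r_i||v_i|/h$. Summing these contributions,
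$$\max_{v\in K}\|v-\Pi v\|^2\le\Big(1+\frac1A\Big)\frac Gh\le\Big(1+\frac1A\Big)\Big(1+\frac2A\Big)(1-\epsilon)\frac{\lambda^2}{n}.$$
For large $A$, (10) therefore holds for all but $o(p)$ features. ∎

**Remark 4.2.** The sphere threshold is $3\lambda^2/n^2$ times the box threshold. For $\lambda\asymp\sqrt{n\log p}$, the two have orders $(\log p)^2/n$ and $\log p$. Part (ii) shows that no rule with $o(n)$ probes recovers even a constant fraction of the box threshold. The test (10) serves only to show that the constant is sharp, and we do not claim that it is efficient.

**Remark 4.3.** The extra condition in Theorem 4.2 holds, for example, when $\log p\gg s\log n$. The separation persists under (A1) and (A2) alone. Let $m\asymp\lambda$, and apply Lemma 4.5 with $U$ uniform, $f_0nh=6m$, and $\kappa\to0$ so slowly that $\kappa\lambda\gg s\log n+\lambda^2/n$. Then (9) holds at a dual error of order $\kappa\lambda^2/n$. So every rule with $O(\lambda)$ probes already fails at a gap $o(\lambda^2/n)$.

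**Remark 4.4.** The impossibility statements concern the dual point in hand. A procedure that makes another pass through the data to certify a better dual point has moved to a new pair, and the theorems then apply to that pair.

## 5 Conclusion

We have measured the cost of the circumscribed sphere in safe screening for $\ell_1$-norm quantile regression. When the dual box is kept, the response density plays the part of a smoothness constant, and for Gaussian designs a linear-time test attains the best threshold of any local rule. Replacing the box by the best sphere multiplies that threshold by $3\lambda^2/n^2$, and recovering its order takes $\Omega(n)$ inner products per feature. The results are theoretical, and we report no timings. The sharp constants for correlated designs, and for $m$ of order $\lambda^2/n$, remain open.
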